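# Detection Limits for Multiple Change-Points in High-dimensional Gaussian Time Series with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how large the changes in the mean of a $p$-dimensional time series of length $n$ must be for detection to be possible, when there may be many changes and the noise dependence is unknown. The mean is piecewise constant with segments of length at least $\Delta\ge2$, so there are at most $s=n/\Delta$ segments. Its size is its total squared deviation from its average. The noise is stationary Gaussian, is uncorrelated at lags $\ge\ell$ with $\ell\le n/4$, and has arbitrary cross-sectional dependence subject to a known bound on its spectral density. For known $\Delta$ and $\ell$, all $n$ above an absolute constant and all $p$, the minimax detection threshold is of order
$$\min\Big\{\sqrt{ps}\,(1-\ell/\Delta)_+^{-3/2},\ \ \sqrt p\,s^{3/4}(1\vee \ell/\Delta)^{1/2},\ \ p^{2/3}s^{5/6}\Big\}.$$
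The rate $\sqrt{ps}$ of independent data thus persists for $\ell\le\Delta/2$. For $\ell\asymp n$ and $p\ge s^{5/2}$ the threshold is $\sqrt p\,s^{5/4}$, which grows faster than the number of changes. We also find the threshold, at every spacing, for a Gaussian subclass of the geometrically decaying linear processes of Wang, Zhu, Volgushev and Shao (2022), in the dimensions their theory allows.

## 1. Introduction

Let $Y_t=\mu_t+X_t\in\mathbb R^p$, $t=1,\dots,n$, where $\{X_t\}$ is centered and stationary. We consider the testing problem
$$\mathcal H_0:\mu_1=\dots=\mu_n\qquad\text{versus}\qquad \mathcal H_1:\mu\in\mathcal M_\Delta\text{ is not constant}.$$
Here $\mathcal M_\Delta$ consists of the piecewise constant sequences all of whose segments, including the first and last, have length at least $\Delta$. Put $s=n/\Delta$. With $\delta_1,\delta_2,\dots$ denoting the jumps, we measure the signal by its total energy or its jump energy,
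$$\mathcal E=\sum_{t=1}^n\|\mu_t-\bar\mu\|^2,\qquad \mathcal J=\Delta\sum_j\|\delta_j\|^2\le4\mathcal E .$$

Wang, Zhu, Volgushev and Shao (2022), hereafter WZVS, built self-normalized tests for dense changes from the U-statistic of Chen and Qin (2010). They extended their basic test in two separate directions: to independent data with changes at least $\epsilon n$ apart, and to time series with one change, by discarding the products $Y_i^TY_j$ with $|i-j|\le\eta n$. For well-conditioned noise, both extensions detect a jump once $n\|\delta\|^2/\sqrt p\to\infty$. WZVS note that the two extensions can be combined, and they ask for a data-driven choice of the trimming. This raises the question of how the spacing and the range of dependence interact, and in particular whether unknown dependence remains free of cost when changes are numerous.

Existing lower bounds concern other settings. Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021) treat a single change, the latter also under temporal dependence that need not be stationary. Pilliat, Carpentier and Verzelen (2023) treat multiple changes in independent data. Enikeeva, Munk, Pohlmann and Werner (2020) treat one bump in scalar noise of known covariance. Tests for high-dimensional time series are given by Li, Xu, Zhong and Li (2019) and Wang, Zhou, Liu and Feng (2026).

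That level shifts can imitate serial dependence is well known [Diebold and Inoue (2001)]. For scalar data the two can be separated by quadratic forms if the segments are longer than the dependence range; see Tecuapetla-Gómez and Munk (2017) and Liu, Hao, Niu, Xiao and Ding (2025). The closest precedent for our lower bound is due to Carpentier and Verzelen (2019). They showed that an unknown variance raises the threshold from $n^{1/2}$ to $n^{3/4}$ for detecting a mean vector with a small fixed fraction of nonzero entries.

In this paper we find the minimax threshold for Gaussian noise as a function of $n$, $p$, the spacing $\Delta$ and the dependence range $\ell\le n/4$. Under Assumption 3.1 below it has the three regimes in Table 1.

| Range relative to spacing | Threshold for $\mathcal E$ |
|---|---|
| $\ell/\Delta\le1-s^{-1/6}$ | $r_1=\sqrt{ps}\,(1-\ell/\Delta)_+^{-3/2}$ |
| $1-s^{-1/6}\le\ell/\Delta\le p^{1/3}s^{1/6}$ | $r_2=\sqrt p\,s^{3/4}(1\vee\ell/\Delta)^{1/2}$ |
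| $\ell/\Delta\ge p^{1/3}s^{1/6}$ | $r_3=p^{2/3}s^{5/6}$ |

*Table 1. The threshold $r=\min(r_1,r_2,r_3)$, with $r_1=\infty$ for $\ell\ge\Delta$.*

For $\ell\asymp n$ the required energy per segment is of order $\sqrt p\,\min\{s^{1/4},(p/s)^{1/6}\}$. In high dimensions this can far exceed the energy $\sqrt p$ that suffices for one central change. The least favorable mean is a staircase that follows a slowly varying random curve. A small change in the noise autocovariance accounts for the curve, and only the steps can reveal the signal.

Section 2 constructs the test, and Section 3 states the upper and lower bounds. Section 4 treats the linear processes of WZVS, and Section 5 concludes. All proofs are in the supplement that follows the references.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The maximal absolute column and row sums are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The imaginary unit is $\mathrm i$. Unless stated otherwise, $C$, $\lesssim$ and $\asymp$ involve only absolute constants.

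## 2. Test statistics

Fix an absolute integer $K\ge100$, to be chosen in Lemma S1.4. Let $n\ge K$, $2\le\Delta\le n/2$ and $1\le\ell\le n/4$. Set
$$h=1\vee\lfloor\Delta/K\rfloor,\qquad N=\lfloor n/h\rfloor,\qquad L=\lceil(\ell-1)/h\rceil+1,$$
$$m_2=L\wedge\lfloor N/K\rfloor,\qquad m_3=m_2\wedge\lceil p^{1/3}s^{1/6}\rceil .$$
Then $N\ge K$, $N\asymp s$, $L\le N/4+3$ and $m_2\asymp L\asymp1\vee\ell/\Delta$. Define
$$Z_u=h^{-1/2}\sum_{t=(u-1)h+1}^{uh}Y_t\quad(1\le u\le N),\qquad \widehat V_k=\sum_{u=1}^{N-k}\|Z_{u+k}-Z_u\|^2 .$$
We use two tapers, $\chi_u=(1-|10u/N-2|)_+$ and $\chi'_u=(1-|10u/N-8|)_+$.

**Step 1: Quadratic statistics.** If $\ell<\Delta$, let $\omega_k=(k-\bar k)/\sum_{j=\ell}^\Delta(j-\bar k)^2$ with $\bar k=(\ell+\Delta)/2$. Reading time modulo $n$, set
$$P_0=\Delta\sum_{k=\ell}^{\Delta}\omega_k\sum_{t=1}^n\|Y_{t+k}-Y_t\|^2 .$$
This is the lag regression of Müller and Stadtmüller (1999), in the circular form of Hao, Niu and Xiao (2023), with short lags trimmed. Slow variation is measured by
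$$P_1=\frac1N\sum_{k=L}^{N-1}\Big(\widehat V_k-\frac{N-k}{N-L}\widehat V_L\Big),\qquad P_2=\sum_I|I|\,\|\bar Z_I-\bar Z\|^2,$$
where $I$ runs over a partition of $\{1,\dots,N\}$ into intervals with lengths in $[m_3/2,m_3]$. For $1\le m\le N/K$, an uneven distribution of the signal over time is measured by
$$R_m=\frac1m\sum_{k=1}^m\sum_{u=1}^{N-k}\Big(\chi_u-\frac{\sum_v\chi_v}{N-k}\Big)\|Z_{u+k}-Z_u\|^2,$$
and by $R_m'$, defined with $\chi'$ in place of $\chi$.

**Step 2: A quartic statistic.** Let $a=1$ if $h=1$ and $a=2$ otherwise. For $1\le m\le N/K$ put
$$D_u=Z_{u+1}-Z_u,\qquad B_u=\frac1m\sum_{x\le u<y,\ y-x\le m}(Z_y-Z_x),$$
$$Q_{u,v}=(D_u+\mathrm iD_v)^T(B_u+\mathrm iB_v),\qquad U_m=\operatorname{Re}\sum_{u,v}\chi_u\chi'_v\,Q_{u,v}\,Q_{u+a,v+a}.$$
No complex conjugate is taken. An independent copy of Gaussian noise, placed in the imaginary part, removes the bias of any polynomial, a device known from measurement error models [Stefanski (1989)]. Here a distant stretch of the series supplies the copy, so no covariance is estimated. The signal survives because two nearby increments cannot both contain a jump.

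**Step 3: Combination.** Attach the scales
$$\sigma(P_0)=r_1,\quad\sigma(P_1)=\sigma(R_m)=\sigma(R'_m)=\sqrt{ps},\quad\sigma(P_2)=ps/m_3,\quad\sigma(U_m)=pms^{3/2}.$$
Let $T_n$ be the maximum of $|P|/\sigma(P)$ over these statistics, with $m\in\{1,m_2,m_3\}$. The statistic $P_0$ is omitted when $\ell\ge\Delta$.

## 3. Theoretical properties

**Assumption 3.1.** The integers $n,p,\Delta,\ell$ satisfy $n\ge K$, $p\ge1$, $2\le\Delta\le n/2$ and $1\le\ell\le n/4$. The noise belongs to the class $\mathcal N_\ell$ of centered stationary Gaussian processes whose autocovariances $\Gamma(k)=E X_{t+k}X_t^T$ satisfy

- A.1. $\Gamma(k)=0$ for $|k|\ge\ell$;
- A.2. $\sum_k\Gamma(k)e^{-\mathrm ik\varphi}\preceq I_p$ for all $\varphi$.

**Remark 3.2 (Discussion of Assumptions).** Independent data correspond to $\ell=1$. The components may depend on each other in any way compatible with A.1 and A.2. The restriction $\ell\le n/4$ covers all trimming fractions $\eta<1/6$ for which the WZVS statistic is defined.

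Recall $r$ from Table 1, and put $r_{\mathcal J}=\min(r_1,\sqrt p\,s^{3/4})$. We begin with the level and power of the test.

**Theorem 3.3.** *For every $\alpha\in(0,1)$ there are $\lambda$ and $C_\alpha$, depending only on $\alpha$, such that under Assumption 3.1:*

1. *$P(T_n>\lambda)\le\alpha$ under $\mathcal H_0$;*
2. *$P(T_n>\lambda)\ge1-\alpha$ for every $\mu\in\mathcal M_\Delta$ with $\mathcal E\ge C_\alpha r$ or $\mathcal J\ge C_\alpha r_{\mathcal J}$.*

The next result shows that neither rate can be improved.

**Theorem 3.4.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $n,p,\Delta,\ell$ be as in Assumption 3.1. There is a null distribution, with zero mean and noise in $\mathcal N_\ell$ having independent components, such that every test $\phi$ with values in $[0,1]$ satisfies*
$$\inf\{E_\mu\phi:\ \mu\in\mathcal M_\Delta,\ \mathcal E\ge c_\varepsilon r\}\le E_0\phi+\varepsilon .$$
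*Here $E_0$ refers to that null distribution, and $E_\mu$ to independent observations $Y_t\sim N(\mu_t,I_p/2)$. The same statement holds with $\mathcal J$ and $r_{\mathcal J}$ in place of $\mathcal E$ and $r$.*

Thus $r$ and $r_{\mathcal J}$ are the minimax detection thresholds for $\mathcal E$ and $\mathcal J$.

**Remark 3.5 (Adaptation to the dependence).** The alternatives in Theorem 3.4 have independent noise. Any test that holds its level over $\mathcal N_\ell$ therefore needs energy of order $r$ even when the data are independent. This includes tests with data-driven trimming.

The loss comes entirely from not knowing the covariance. If it were known, $\sum_u\|Z_u-\bar Z\|^2$ could be centered exactly, and (S1), (S2) and Lemma S1.1(ii) would give the rate $\sqrt{ps}$ for every $\ell$.

**Remark 3.6 (Self-normalization).** Suppose the matrix in A.2 lies between $c\sigma^2I_p$ and $\sigma^2I_p$, with $c>0$ known and $\sigma$ unknown. Since $\mu_1=\mu_2$, the variable $\hat\sigma^2=\|Y_2-Y_1\|^2/p$ does not involve the signal. The ratio $\hat\sigma/\sigma$ is uniformly bounded away from $0$ and $\infty$ in probability. All our statistics are homogeneous polynomials, so Theorem 3.3 holds for the data $Y_t/\hat\sigma$, with thresholds multiplied by $\sigma^2$ and constants depending also on $c$.

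## 4. High-dimensional linear processes

We now turn to the time series model of WZVS, in which dependence decays geometrically.

**Assumption 4.1.** Fix $\rho\in(0,1)$. We have $2\le\Delta\le n/2$ and $p^3\rho^{n/6}\le1$. The noise belongs to the class $\mathcal G_\rho$ of processes $X_t=\sum_{u\ge0}c_u\epsilon_{t-u}$, with i.i.d. $N(0,I_p)$ innovations, such that
$$\sum_{u\ge k}\max(\|c_u\|_1,\|c_u\|_\infty)\le\rho^k\quad(k\ge0),\qquad \Big(\sum_uc_u\Big)\Big(\sum_uc_u\Big)^T\succeq I_p/4 .$$

**Remark 4.2.** The long-run covariance has eigenvalues in $[1/4,1]$. Hence these processes satisfy conditions C.1–C.3 and C.5 of WZVS when $p\to\infty$. Their condition C.4 becomes $p^3\rho^{\eta n}=O(1)$. Since $\eta<1/6$, it implies our bound on $p$ for large $n$.

Define the effective range $\ell_0=\lceil\log(np)/\{2\log(1/\rho)\}\rceil$, and let $r_\rho=\min(r_4,r_5)$, where
$$r_4=\frac{np\,\Delta\,\rho^{\Delta\wedge\ell_0}}{\{1+(\Delta-\ell_0)_+\}^{3/2}},\qquad r_5=\sqrt p\,s^{3/4}(1\vee\ell_0/\Delta)^{1/2}.$$

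**Theorem 4.3.** *Let $\alpha\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $\alpha$ and $\rho$, such that under Assumption 4.1 and for $n\ge n_0$:*

1. *some test has level $\alpha$ over $\mathcal G_\rho$, and has power at least $1-\alpha$ for all noise in $\mathcal G_\rho$ and all $\mu\in\mathcal M_\Delta$ with $\mathcal E\ge Cr_\rho$;*
2. *every test of level $\alpha$ over $\mathcal G_\rho$ has power at most $(1+\alpha)/2$ against some $\mu\in\mathcal M_\Delta$ with $\mathcal E\ge cr_\rho$ and i.i.d. $N(0,I_p/2)$ noise.*

**Remark 4.4 (Comparison with WZVS).** For $\Delta\ge2\ell_0$ we have $r_\rho\asymp\sqrt{ps}$. In this class, the finding of WZVS that dependence does not affect the rate therefore extends to all spacings above a multiple of $\log(np)$.

For $\Delta\le\ell_0/4$ we have $r_\rho=r_5$, and the finding fails for every test. If $p=n$ and $\Delta$ is fixed, the threshold is $n^{5/4}\sqrt{\log n}$, against $n$ for independent data. At the largest dimensions permitted, where $\log p\asymp n$, the threshold for $\Delta\le\ell_0/4$ is $\sqrt p\,s^{5/4}$. In terms of the spacing fraction $\epsilon=1/s$ of WZVS, the factor $\epsilon^{-1/2}$ then becomes $\epsilon^{-5/4}$.

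## 5. Summary and Conclusion

We have found, up to constants, the detection threshold for well-spaced mean changes in stationary Gaussian noise with unknown dependence of finite range or geometric decay. Unknown dependence leaves the rate unchanged while its range is at most half the spacing. Once the range reaches the spacing, it costs a power of the number of changes.

Several questions remain. Our test uses $\Delta$ and $\ell$, and its constants are too large for practical use. The upper bounds rely on Gaussianity, although the lower bounds hold in any larger model. The lower bounds also apply when only the number of changes is restricted, but we have no matching upper bound without minimal spacing, or for $\ell>n/4$.

## References

- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.
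- Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47. arXiv:1703.00167.
- Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
- Diebold, F. X. and Inoue, A. (2001). Long memory and regime switching. *J. Econometrics* 105.
- Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47.
- Enikeeva, F., Munk, A., Pohlmann, M. and Werner, F. (2020). Bump detection in the presence of dependency: Does it ease or does it load? *Bernoulli* 26. arXiv:1906.08017.
- Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* 17. arXiv:2108.09431.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
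- Li, J., Xu, M., Zhong, P.-S. and Li, L. (2019). Change point detection in the mean of high-dimensional time series data under dependence. arXiv:1903.07006.
- Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49. arXiv:1907.10012.
- Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.
- Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* 27.
- Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17. arXiv:2011.07818.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: A difference-based approach. *Scand. J. Stat.* 44. arXiv:1507.02485.
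- Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via self-normalization. *Ann. Statist.* 50, 781–806.
- Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

# Supplement

Sections S1, S2 and S3 prove Theorems 3.3, 3.4 and 4.3, respectively. We use the following case of Theorem 8 of Carbery and Wright (2001). If $\Pi$ is a real polynomial of degree at most four in a Gaussian vector of any dimension, and $E|\Pi|>0$, then
$$P(|\Pi|\le t)\le C\,(t/E|\Pi|)^{1/4},\qquad t>0.\tag{S1}$$

## S1. Proof of Theorem 3.3

Write $Z_u=\theta_u+\xi_u$ with $\theta_u=EZ_u$. The sequence $\xi$ is stationary Gaussian and uncorrelated at lags $\ge L$. By A.2, the stacked vectors $(X_t)$ and $(\xi_u)$ have covariance at most the identity. Hence, for symmetric $\Omega$ with zero row sums,
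$$\operatorname{var}\Big(\sum_{u,v}\Omega_{uv}Z_u^TZ_v\Big)\le2p\|\Omega\|_F^2\quad\text{under }\mathcal H_0,\tag{S2}$$
and the same holds with $Y$ in place of $Z$.

Let $V_k,d_u,b_u$ be $\widehat V_k,D_u,B_u$ computed from $\theta$, and put
$$H_m=\frac1m\sum_{k=1}^mV_k,\qquad\mathcal E_\theta=\sum_u\|\theta_u-\bar\theta\|^2=\frac1N\sum_{k=1}^{N-1}V_k,$$
$$S=\frac1m\sum_{0<y-x\le m}\chi_x(\theta_y-\theta_x)(\theta_y-\theta_x)^T .$$
Define $S'$ with $\chi'$. Both matrices are positive semidefinite with trace at most $H_m$.

**Lemma S1.1.** *Let $\mu\in\mathcal M_\Delta$ and $1\le m<N$. Then:*

*(i) for each $u$, either $d_u=0$ or $d_{u+a}=0$;*

*(ii) $\mathcal J/(4K)\le V_1\le\mathcal J$ and $\mathcal E\le2\mathcal E_\theta$;*

*(iii) $V_k\le8\lceil k/m\rceil^2H_m$ for all $k$.*

*Proof.* For $h=1$, parts (i) and (ii) follow from $2\le\Delta<2K$. Let $h\ge2$, so that $\Delta\ge Kh$. If $d_u\ne0$, a change point lies strictly between $(u-1)h$ and $(u+1)h$. This cannot hold for both $u$ and $u+2$, which proves (i).

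A jump $\delta$ produces two consecutive increments $t\sqrt h\,\delta$ and $(1-t)\sqrt h\,\delta$ for some $t\in[0,1]$. It therefore contributes between $h\|\delta\|^2/2$ and $h\|\delta\|^2$ to $V_1$, and $h\ge\Delta/(2K)$. Also, at least half of each segment is covered by blocks inside it, so $\mathcal E_\theta\ge\frac12\sum_t\|\mu_t-\bar\theta/\sqrt h\|^2\ge\mathcal E/2$. This proves (ii).

For $k\le m$, average the inequality
$$\|\theta_{u+k}-\theta_u\|^2\le2\|\theta_v-\theta_u\|^2+2\|\theta_v-\theta_{u+k}\|^2$$
over $m+1$ consecutive indices $v\in[1,N]$ that include $u$ and $u+k$. Summing over $u$ gives $V_k\le8H_m$. Larger $k$ are covered by Minkowski's inequality, $V_{j+k}^{1/2}\le V_j^{1/2}+V_k^{1/2}$. $\square$

**Lemma S1.2.** *Under $\mathcal H_0$, each statistic $P$ of Step 1 satisfies $EP^2\lesssim\sigma(P)^2$. For $\mu\in\mathcal M_\Delta$ and $1\le m\le N/K$,*
$$\mathcal J\le EP_0\quad(\text{if }\ell<\Delta),\tag{S3}$$
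$$\mathcal E_\theta\le|EP_1|+8\lceil L/m\rceil^2H_m,\tag{S4}$$
$$\mathcal E_\theta\le EP_2+2H_{m_3},\tag{S5}$$
$$\operatorname{tr}S\ge H_m/20-|ER_m|,\qquad\operatorname{tr}S'\ge H_m/20-|ER'_m|.\tag{S6}$$

*Proof.* For $P_0$, note that $\sum\omega_k=0$, $\sum k\omega_k=1$ and $\sum\omega_k^2\le12(\Delta-\ell)^{-3}$. Each pair in $P_0$ has true lag $k$ or $n-k$, both at least $\ell$, so the noise contribution to the mean cancels. On the circle, a pair at lag $k\le\Delta$ straddles at most one jump, and each jump is straddled by $k$ pairs. Thus $EP_0=\mathcal J+\Delta\|\mu_n-\mu_1\|^2$. The matrix of $P_0$ has $\|\Omega\|_F^2\lesssim n\Delta^2(\Delta-\ell)^{-3}=r_1^2/p$.

For $k\ge L$ we have $E\widehat V_k=V_k+2(N-k)E\|\xi_1\|^2$. So $EP_1$ equals $P_1$ computed from $\theta$, and $\mathcal E_\theta\le|EP_1|+\max_{k\le L}V_k$. Lemma S1.1(iii) gives (S4).

In $R_m$ the weights sum to zero at each lag. By stationarity,
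$$ER_m=\operatorname{tr}S-\frac1m\sum_{k\le m}\frac{\sum_v\chi_v}{N-k}V_k .$$
Since $\sum_v\chi_v\ge N/10-1\ge N/20$, this gives (S6). The argument for $R_m'$ is the same.

In each row, the matrices of $P_1$, $R_m$ and $R_m'$ have $O(1)$ entries of size $O(1)$. The other entries are $O(N)$ of size $O(1/N)$ for $P_1$, and $O(m)$ of size $O(1/m)$ for $R_m$ and $R_m'$. Thus $\|\Omega\|_F^2\lesssim N$. All the statistics treated so far have null mean zero, so (S2) bounds their second moments.

Finally, $EP_2\ge\sum_I|I|\|\bar\theta_I-\bar\theta\|^2$, and the rest of $\mathcal E_\theta$ is
$$\sum_I|I|^{-1}\sum_{x<y\in I}\|\theta_y-\theta_x\|^2\le2H_{m_3}.$$
Under $\mathcal H_0$, $P_2$ is a combination of at most $2pN/m_3$ independent $\chi^2_1$ variables with weights in $[0,1]$, which bounds its second moment. $\square$

**Lemma S1.3.** *The expectation $EU_m$ equals $U_m$ computed from $\theta$. Under $\mathcal H_0$, $EU_m^2\lesssim p^2m^2N^3$.*

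*Proof.* Write $U_m=\operatorname{Re}\sum_jF_j$, where $F_j$ collects the terms with $v=u+j$. There are at most $N$ values of $j$. Each $F_j$ is a polynomial, without conjugates, in the vectors $Z_t+\mathrm iZ_{t+j}$, $t\in T$, where
$$T\subset[0.09N,0.33N],\qquad T+j\subset[0.69N,0.93N].$$
These sets are at least $L$ apart. Hence $\zeta=(\xi_t+\mathrm i\xi_{t+j})_{t\in T}$ has i.i.d. Gaussian real and imaginary parts, and $e^{\mathrm i\varphi}\zeta$ has the same law as $\zeta$. Averaging over $\varphi$ shows that every nonconstant monomial in $\zeta$ has mean zero. This proves the first claim.

Under $\mathcal H_0$ the common mean cancels from $D_u$ and $B_u$. Thus $Q_{u,u+j}=\zeta^T\mathsf A_u\zeta$ with $\mathsf A_u=(\mathsf d_u\mathsf b_u^T)\otimes I_p$, where $\mathsf d_u,\mathsf b_u$ are the coefficient vectors of $D_u,B_u$. We have $\|\mathsf d_u\|^2=2$. The vector $\mathsf b_u$ has $2m$ nonzero entries, each at most one in modulus. Therefore
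$$|\langle\mathsf A_u,\mathsf A_{u'}\rangle|\le4pm\,\mathbf 1\{|u-u'|\le1\}.$$
Now $F_j=\langle\mathsf T,\zeta^{\otimes4}\rangle$ with $\mathsf T=\sum_u\chi_u\chi'_{u+j}\mathsf A_u\otimes\mathsf A_{u+a}$, and $\|\mathsf T\|_F^2\le48Np^2m^2$. Since $E\zeta\zeta^T=0$ and $E\zeta\bar\zeta^T\preceq2I$, Wick's formula gives $E|F_j|^2\le4!\,2^4\|\mathsf T\|_F^2$. Minkowski's inequality over $j$ completes the proof. $\square$

The next lemma is the main step of the upper bound.

**Lemma S1.4.** *If the absolute constant $K$ is large enough, then for $\mu\in\mathcal M_\Delta$ and $1\le m\le N/K$,*
$$H_m\lesssim|ER_m|+|ER'_m|+|EU_m|^{1/2}+V_1\mathbf 1\{m>1\}.$$

*Proof.* The constants $C,C_1$ in this proof do not depend on $K$. Write $H=H_m$ and assume $H>0$. For $e,f\in\{0,a\}$ define
$$\Psi_{ef}=\sum_u\chi_ud_{u+e}b_{u+f}^T,$$
and define $\Psi'_{ef}$ with $\chi'$.

Expand $Q_{u,v}Q_{u+a,v+a}$ at $\theta$. By Lemma S1.1(i), the terms containing both $d_u$ and $d_{u+a}$ vanish, as do those containing both $d_v$ and $d_{v+a}$. The real part of what remains is minus
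$$(d_u^Tb_u)(d_{v+a}^Tb_{v+a})+(d_{u+a}^Tb_{u+a})(d_v^Tb_v)+(d_u^Tb_v)(d_{v+a}^Tb_{u+a})+(d_v^Tb_u)(d_{u+a}^Tb_{v+a}).$$
By Lemma S1.3,
$$-EU_m=\operatorname{tr}\Psi_{00}\operatorname{tr}\Psi'_{aa}+\operatorname{tr}\Psi_{aa}\operatorname{tr}\Psi'_{00}+\operatorname{tr}(\Psi_{0a}\Psi'_{a0})+\operatorname{tr}(\Psi_{a0}\Psi'_{0a}).\tag{S7}$$

We show that each $\Psi_{ef}$ is close to $S$. With $z=e-f$,
$$\Psi_{ef}=\frac1m\sum_{0<y-x\le m}\Big(\sum_{u=x}^{y-1}\chi_{u-f}\,d_{u+z}\Big)(\theta_y-\theta_x)^T .$$
Only pairs in $[0.05N,0.35N]$ contribute to this sum or to $S$, and we restrict to those pairs. Summation by parts turns the inner sum into
$$\chi_{x-f}(\theta_{y+z}-\theta_{x+z})+\sum_{u=x+1}^{y-1}(\chi_{u-f}-\chi_{u-f-1})(\theta_{y+z}-\theta_{u+z}).$$
This differs from $\chi_x(\theta_y-\theta_x)$ by a vector of norm at most
$$\kappa_{xy}=\|\theta_{y+z}-\theta_y\|+\|\theta_{x+z}-\theta_x\|+\frac{20}N\|\theta_y-\theta_x\|+\frac{10}N\sum_{k=1}^m\|\theta_{y+z}-\theta_{y+z-k}\|.$$
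Each index is the left end of at most $m$ pairs and the right end of at most $m$ pairs. Also $V_2\le4V_1$. Hence
$$\frac1m\sum\kappa_{xy}^2\le C\big[V_1\mathbf 1\{z\ne0\}+(m/N)^2H\big].$$
By Cauchy–Schwarz,
$$\|\Psi_{ef}-S\|_*\le C\big[K^{-1}+(V_1/H)^{1/2}\mathbf 1\{e\ne f\}\big]H.\tag{S8}$$
The same bound holds for $\Psi'_{ef}-S'$. The square bracket is at most $4$, by Lemma S1.1(iii).

For $m=1$ we have $b_u=d_u$, so the last two terms of (S7) vanish by Lemma S1.1(i). For $m>1$ we compare them with $\operatorname{tr}(SS')\ge0$. In both cases, (S8) and the inequalities $|\operatorname{tr}A|\le\|A\|_*$ and $|\operatorname{tr}(AB)|\le\|A\|_*\|B\|_*$ give
$$-EU_m\ge2\operatorname{tr}S\operatorname{tr}S'-C_1\big[K^{-1}+(V_1/H)^{1/2}\mathbf 1\{m>1\}\big]H^2 .$$

Choose $K\ge3200C_1$. The lemma holds if $H\le40\max(|ER_m|,|ER'_m|)$, or if $m>1$ and $H\le(3200C_1)^2V_1$. Otherwise (S6) gives $\operatorname{tr}S,\operatorname{tr}S'\ge H/40$, and so $-EU_m\ge H^2/1600$. $\square$

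**Completion of the proof.** By Lemmas S1.2 and S1.3 and Markov's inequality, $P(T_n>\lambda)\le C/\lambda^2$ under $\mathcal H_0$. This proves part 1.

Let $\Lambda\ge1$, and suppose that every statistic $P$ in $T_n$ satisfies $|EP|\le\Lambda\sigma(P)$. Apply Lemma S1.4 first with $m=1$, where $H_1=V_1$, and then with $m_2$ and $m_3$. This gives
$$H_m\lesssim\Lambda\sqrt{pm}\,s^{3/4},\qquad m\in\{1,m_2,m_3\}.$$
With (S3) and Lemma S1.1(ii), we get $\mathcal J\lesssim\Lambda r_{\mathcal J}$. For $\mathcal E\le2\mathcal E_\theta$ we have three bounds.

- If $\ell<\Delta$, then $L\lesssim1$. So (S4) with $m=1$ gives $\mathcal E\lesssim\Lambda\sqrt{ps}+\mathcal J\lesssim\Lambda r_1$.
- Inequality (S4) with $m=m_2$ gives $\mathcal E\lesssim\Lambda\sqrt{pm_2}\,s^{3/4}\asymp\Lambda r_2$.
- If $m_3=\lceil p^{1/3}s^{1/6}\rceil$, then (S5) gives $\mathcal E\lesssim\Lambda(ps/m_3+\sqrt{pm_3}\,s^{3/4})\asymp\Lambda r_3$. Otherwise $r_2\lesssim r_3$.

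Thus $\mathcal E\lesssim\Lambda r$. Consequently, if $\mathcal E>C\Lambda r$ or $\mathcal J>C\Lambda r_{\mathcal J}$, some statistic has $|EP|>\Lambda\sigma(P)$. Then (S1) gives $P(T_n\le\lambda)\le C(\lambda/\Lambda)^{1/4}$, which is at most $\alpha$ for large $\Lambda$. $\square$

## S2. Proof of Theorem 3.4

We use the second moment method [Ingster and Suslina (2003)], with change locations drawn from a renewal process.

### S2.1. A mixture bound

Take a stationary renewal process on $\mathbb Z$ with gaps uniform on $\{2\Delta+1,\dots,7\Delta\}$. Its intensity is $\nu=2/(9\Delta+1)$. Let $t-A_t$ be the last renewal at or before $t$. Then $A$ is a stationary Markov chain with $0\le A_t<7\Delta$.

From any state at time $0$, the next renewal lies in $[1,7\Delta]$. The sum of two further gaps takes each value in $[5\Delta+1,13\Delta-1]$ with probability at least $1/(25\Delta)$. Hence $P(A_{13\Delta}=j\mid A_0)\ge1/(25\Delta)$ for $0\le j<\Delta$. Two copies of the chain with arbitrary initial laws can therefore be coupled to agree from time $k$ onwards, except with probability
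$$\beta(k)=(24/25)^{\lfloor k/(13\Delta)\rfloor}.\tag{S9}$$
Let $t^*$ be the point of $[\Delta,n-\Delta+1]$ nearest to $t$.

**Lemma S2.1.** *Let $w\ge\Delta$ and $g>0$. Let $G$ be a symmetric $n\times n$ matrix whose entry $G_{tt'}$ is a function of $(A_{t^*},A_{t'^*})$, with $|G_{tt'}|\le g\mathbf 1\{|t-t'|\le17w\}$. Suppose that for some $\kappa\le1/70$,*
$$pg^2w\Delta\sqrt s\le\kappa,\qquad gw^2/\Delta\le\kappa,\qquad p\|EG\|_F^2\le\kappa.\tag{S10}$$
*Then the $\chi^2$ divergence of the mixture $E\,N(0,I_n+G)^{\otimes p}$ from $N(0,I_n)^{\otimes p}$ is at most $e^{C\kappa}-1$.*

*Proof.* Put $b=pg^2w\Delta$, so that $sb^2\le\kappa^2$. The absolute row sums of $G$ are at most $35gw\le1/2$. Let $G'$ be built from an independent chain $A'$. A Gaussian integral gives
$$1+\chi^2=E\det(I-GG')^{-p/2}.\tag{S11}$$
Expanding the logarithm,
$$-\frac p2\log\det(I-GG')\le F+p\|GG'\|_F^2\|GG'\|,\qquad F=\frac p2\operatorname{tr}(GG')+\frac p4\operatorname{tr}(GG'GG').$$
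The remainder is at most $Cp\,nwg^2(gw)^4=C(sb^2/p)(gw)^2w/\Delta\le C\kappa$.

*The mean of $F$.* We have $E\operatorname{tr}(GG')=\|EG\|_F^2$ and
$$E\operatorname{tr}(GG'GG')=E\operatorname{tr}\{(EG)G'(EG)G'\}+\sum_{t_1,\dots,t_4}\operatorname{cov}(G_{t_1t_2},G_{t_3t_4})\,E(G_{t_2t_3}G_{t_4t_1}).$$
The first term on the right is at most $\|EG\|_F^2$.

For the sum, let $k$ be the distance between the sets $\{t_1^*,t_2^*\}$ and $\{t_3^*,t_4^*\}$. If $k>0$, cut the time axis wherever consecutive points belong to different sets. There are at most three cuts, each of width at least $k$. By (S9), making the pieces independent changes the joint law by at most $3\beta(k)$ in total variation. The covariance is therefore at most $Cg^2\beta(k)$ in modulus, a bound that is trivial for $k=0$.

In a nonzero term, all four indices lie within $Cw$ of each other. Moreover $\sum_{t'}\beta(|t^*-t'^*|)\le C\Delta$. The sum is thus at most $Cg^4nw^2\Delta=Csb^2/p^2$, and $EF\le C\kappa$.

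*Concentration of $F$.* Divide $\{1,\dots,n\}$ into $\lceil s\rceil$ consecutive cells of length $\Delta$, the last possibly shorter. Replace $A$ by a path that differs from it in $k$ cells, and call the new matrix $\tilde G$. At most $3k\Delta$ rows and columns are affected, so $\sum_{t,t'}|G_{tt'}-\tilde G_{tt'}|\le Ck\Delta wg$. The change in $F$ is
$$\frac p2\operatorname{tr}\{(G-\tilde G)G'\}+\frac p4\operatorname{tr}\{(G-\tilde G)G'(G+\tilde G)G'\}.$$
The entries of $G'$ and of $G'(G+\tilde G)G'$ are bounded by $g$. So the change is at most $Ckb$ in modulus. The same holds for $A'$.

Reveal the cells of $A$ in order, and then those of $A'$. By (S9), any two outcomes in the current cell admit a coupling of their futures that differs in $O(1)$ cells on average. The increments of the Doob martingale of $F$ are therefore bounded by $Cb$. Hoeffding's lemma gives $Ee^{F-EF}\le e^{Csb^2}$, which completes the proof. $\square$

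### S2.2. The priors

Fix a target energy $x$ and put $g_0=x/(np)$. In each construction below, given $A$, the $p$ components of $\mu$ are i.i.d. $N(0,M)$ vectors in $\mathbb R^n$. We also choose an even sequence $\gamma$, vanishing for $|k|\ge\ell$, with $\sum_k|\gamma(k)|\le1/2$. Let $\bar M$ be its Toeplitz matrix and put $G=M-\bar M$.

Suppose the two laws in Lemma S2.1 are within $\varepsilon/2$ in total variation. Add independent $N(0,I+\bar M)$ noise to each component and divide by $2$. This cannot increase the distance. The mixture becomes the law of $\mu$ plus i.i.d. $N(0,I_p/2)$ noise. The other law becomes centered Gaussian noise with
$$\Gamma(k)=\big(\tfrac12\mathbf 1\{k=0\}+\tfrac14\gamma(k)\big)I_p,\tag{S12}$$
which belongs to $\mathcal N_\ell$.

Suppose also that $\mu\in\mathcal M_\Delta$ and $E(\mathcal E\mid A)\gtrsim x$ almost surely. By (S1), $\mathcal E\ge c_\varepsilon x$ with probability at least $1-\varepsilon/2$. Averaging $E_\mu\phi$ over the prior then gives the conclusion of the theorem at energy $c_\varepsilon x$. The same argument applies to $\mathcal J$, and a lower bound for $\mathcal J$ implies one for $\mathcal E\ge\mathcal J/4$.

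Below, $c>0$ is a small constant depending only on $\varepsilon$.

**Prior 0: one change, for $s<100$.** Take $\mu_t=W\mathbf 1\{t>n/2\}$ with $W\sim N(0,g_0I_p)$, and take $\gamma=0$ and $x=c\sqrt p$. Then $G$ is deterministic, has rank one, and satisfies $\|G\|\le x/p$. By (S11), $1+\chi^2\le(1-c^2/p)^{-p/2}$, which is close to one. Also $E\mathcal J=x/s$. Since $r_{\mathcal J}\le r\lesssim\sqrt p$ here, this case is settled. From now on $s\ge100$.

**Prior 1: pulses.** Let $W_t$, $t\in\mathbb Z$, be i.i.d. $N(0,g_0I_p)$ and independent of $A$. Set
$$\mu_t=W_{t^*-A_{t^*}}\mathbf 1\{A_{t^*}<\Delta\},\qquad\gamma(k)=g_0\nu(\Delta-|k|)_+\mathbf 1\{|k|<\ell\}.$$
The pulses and the stretches between them have length at least $\Delta$. The use of $t^*$ removes changes near the endpoints. Hence $\mu\in\mathcal M_\Delta$.

The matrix $G$ has the form required in Lemma S2.1, with $w=\Delta$ and $g=g_0$. If $t=t^*$ and $t'=t'^*$, then $EM_{tt'}=g_0\nu(\Delta-|t-t'|)_+$. Only $O(\Delta^2)$ other entries of $G$ can be nonzero. Therefore
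$$\|EG\|_F^2\lesssim g_0^2\Delta^2+ng_0^2\nu^2(\Delta-\ell)_+^3 .$$
Up to constants, the three quantities in (S10) are at most
$$\frac{x^2}{ps^{3/2}},\qquad\frac x{ps},\qquad\frac{x^2}{ps^2}+\frac{x^2}{r_1^2}.$$
Also $\sum|\gamma(k)|\le x/(ps)$. All of these are small for any $x\le cr_{\mathcal J}$.

There are always at least $s/10$ renewals in $(\Delta,n-\Delta+1]$, so $E(\mathcal J\mid A)\ge x/10$. This proves the bound for $\mathcal J$. It also proves the bound for $\mathcal E$ when $\ell<8\Delta$, because then $r\lesssim r_{\mathcal J}$.

**Prior 2: a staircase, for $\ell\ge8\Delta$.** Put
$$m=\min\{\ell/(8\Delta),\ p^{1/3}s^{1/6}\}\ge1,\qquad w=m\Delta,\qquad x=c\sqrt{pm}\,s^{3/4}\asymp cr.$$
Let $\psi(k)=g_0(1-|k|/w)_+$, a positive definite function. Let $W$ be a centered stationary Gaussian process with autocovariance $\psi(k)I_p$, independent of $A$. Set
$$\mu_t=W_{t^*-A_{t^*}},\qquad\gamma(k)=E\psi(k-A_k+A_0).$$
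Again $\mu\in\mathcal M_\Delta$. The sequence $\gamma$ is even, and it vanishes for $|k|\ge w+7\Delta$. Note that $w+7\Delta\le8w\le\ell$.

The function $\psi$ has Lipschitz constant $g_0/w$, and $|t^*-A_{t^*}-t|\le8\Delta$. So both $M_{tt'}$ and $\gamma(t-t')$ are within $16g_0/m$ of $\psi(t-t')$. Thus $G$ has the form required in Lemma S2.1, with $g=32g_0/m$. This gain of a factor $m$ is what allows the staircase to carry more energy than the pulses.

The matrix $EG$ vanishes outside the first and last $\Delta$ rows and columns, so $\|EG\|_F^2\lesssim g^2w\Delta$. Furthermore,
$$pg^2w\Delta\sqrt s=1024c^2,\qquad \frac{gw^2}\Delta+\sum_k|\gamma(k)|\lesssim g_0w=c\,m^{3/2}p^{-1/2}s^{-1/4}\le c.\tag{S13}$$
So (S10) holds with $\kappa$ as small as required. Finally, since $w\le n/32$ and $\Delta\le n/100$,
$$E(\mathcal E\mid A)=p\Big(\operatorname{tr}M-\frac1n\sum_{t,t'}M_{tt'}\Big)\ge pg_0\{n-(2w+32\Delta+1)\}\ge x/2 .$$
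This completes the proof of Theorem 3.4. $\square$

## S3. Proof of Theorem 4.3

In this section constants may depend on $\rho$, and $n$ is large. Assumption 4.1 gives $2\ell_0\le n/4$, and $\rho^{\ell_0}\asymp(np)^{-1/2}$ by definition. Since $\|c_u\|\le\max(\|c_u\|_1,\|c_u\|_\infty)$, every process in $\mathcal G_\rho$ satisfies A.2 and $\|\Gamma(k)\|\le\rho^{|k|}$. Put $q=1+(\Delta-\ell_0)_+$.

**Upper bound $r_5$.** Add independent $N(0,I_p)$ noise to each observation. The stacked noise covariance is now at least the identity. Deleting the autocovariances at lags $\ge2\ell_0$ changes the matrix in A.2 by $O(1/(np))$ in spectral norm, and changes the stacked covariance by $O((np)^{-1/2})$ in Frobenius norm.

After whitening, the Gaussian integral behind (S11) shows that this changes the law by $o(1)$ in total variation, uniformly in $\mu$ and over $\mathcal G_\rho$. The truncated noise, divided by $2$, belongs to $\mathcal N_{2\ell_0}$. Theorem 3.3 at level $\alpha/2$ therefore gives a randomized test with threshold $Cr_5$.

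**Upper bound $r_4$.** If $\Delta\le\ell_0/4$, then $r_4\gtrsim(np)^{7/8}$, while $r_5\le(np)^{3/4}\ell_0^{1/2}$. So $r_\rho=r_5$, and we may assume $\Delta>\ell_0/4$.

Compute $P_0$ with $\ell$ replaced by $\ell_1=\ell_0\wedge(\Delta-1)$, and note that $\Delta-\ell_1\asymp q$. The noise contributes at most
$$2\Delta np\sum_k|\omega_k|\rho^k\lesssim\Delta np\,\rho^{\ell_1}q^{-3/2}\asymp r_4$$
to its mean. By (S2), its null standard deviation is $\lesssim\Delta\sqrt{np}\,q^{-3/2}\lesssim r_4$.

Compute $P_1$ with $\ell=2\ell_0$, so that $L\lesssim1$. The noise contributes $O(np\rho^{2\ell_0})=O(1)$ to its mean. Its null standard deviation is $\lesssim\sqrt{ps}\lesssim r_4$.

The proofs of (S3) and (S4) now give $\mathcal E\lesssim|EP_0|+|EP_1|+r_4$. By Markov's inequality and (S1), the test that rejects for large $\max(|P_0|,|P_1|)/r_4$ has threshold $Cr_4$. This proves part 1.

**Lower bound.** We first show that the noise (S12) belongs to $\mathcal G_\rho$ whenever
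$$\|\gamma\|_\rho:=\sum_k|\gamma(k)|\rho^{-|k|}\le1/2 .$$
Identify a sequence with its Laurent series, on which this norm is submultiplicative. The series $l=\log(1+\gamma/2)$ is even and has $\|l\|_\rho\le\log2$. Define
$$\sum_{u\ge0}c_uz^u=2^{-1/2}\exp\Big(l_0/2+\sum_{k\ge1}l_kz^k\Big).$$
Then $\sum_u|c_u|\rho^{-u}\le2^{-1/2}e^{\|l\|_\rho/2}\le1$. The linear process with coefficients $c_uI_p$ has autocovariance (S12), and its long-run variance is at least $3/8$. It therefore lies in $\mathcal G_\rho$.

It remains to check $\|\gamma\|_\rho\le1/2$ for the priors of Section S2.2, taken with $\varepsilon=(1-\alpha)/4$. If $s<100$, then $r_\rho\lesssim\sqrt p$, and Prior 0 applies with $\gamma=0$. Let $s\ge100$.

If $\Delta>\ell_0/32$, use Prior 1 with $\ell=\ell_0\wedge\Delta$ and $x=cr_\rho$. This choice is admissible for small $c$, because $r_4\lesssim r_1$ and $r_5\lesssim\sqrt p\,s^{3/4}$. Moreover,
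$$\|\gamma\|_\rho\lesssim g_0\Delta^{-1}q\rho^{-\ell}\le cq^{-1/2}.$$

If $\Delta\le\ell_0/32$, use Prior 2 with $\ell=\lfloor\ell_0/4\rfloor\ge8\Delta$. Since $p\sqrt s\ge(np/\ell_0)^{1/2}\ge\ell_0^3$, we have $m=\ell/(8\Delta)$ and $x\asymp cr_5$. By (S13),
$$\|\gamma\|_\rho\lesssim m^{3/2}p^{-1/2}s^{-1/4}\rho^{-\ell}\lesssim\ell_0^2(np)^{-1/8}\to0 .$$
This proves part 2. $\square$
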